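# A short proof of asymptotic normality for local composite quantile regression with Harris recurrent regressors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the central limit theorem of Li and Li (2016), in corrected form, for local polynomial composite quantile regression (CQR). The regressor is a positive or β-null Harris recurrent Markov chain, and the errors are i.i.d. and independent of it. The proof linearizes the score at the zero of its population version. It rests on Kolmogorov's inequality, the subgradient inequality and Lindeberg's theorem. The published statement needs three amendments. A second moment bound for regeneration blocks, used in the original proof, has to be assumed: we give a counterexample without it. The expectation used for centering need not exist, and we replace it by a population value, or by an expectation given an event whose probability tends to one. Finally, a factorial is missing from the variance of the higher derivative estimators. The amended theorem holds for every polynomial degree, number of quantiles and bandwidth admitted in the original.

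## 1. Introduction

Kernel smoothing does not need a stationary regressor, provided that the regressor keeps returning to the point of interest. Karlsen and Tjøstheim (2001) and Karlsen et al. (2007) built an asymptotic theory on this observation for Harris recurrent Markov chains, and Lin et al. (2009) extended it to local M-estimators. In a separate line of work, Zou and Yuan (2008) introduced composite quantile regression (CQR), which pools several quantile levels, and Kai et al. (2010) developed its local polynomial version for independent data.

Li and Li (2016), henceforth LL, joined the two lines in the model

$$Y_t=m(X_t)+\sigma(X_t)e_t,\qquad t=1,\ldots,n, \tag{1.1}$$

where $\{X_t\}$ is a real-valued Harris recurrent chain and $\{e_t\}$ is an i.i.d. sequence independent of it. Their main result, Theorem 3.1, states that the local polynomial CQR estimators of $m(x_0)$ and its derivatives are asymptotically normal.

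The only proof we know is the original one, which follows the scheme of Kai et al. (2010); see also Huang and Lin (2021). It expands the loss at the Taylor coefficients of $m$ by the identity of Knight (1998), and estimates the mean and variance of an integral remainder. The limit of the quadratic term comes from Bernstein's inequality and a union bound. The convexity lemma of Pollard (1991), a variance comparison of two scores and a martingale central limit theorem complete the argument.

In this paper, we work with the score rather than the loss, and expand at the point where its population version vanishes. The difference between the score and its limiting form is then a sum of small i.i.d. blocks with a known mean. One application of Kolmogorov's inequality yields the linear term and bounds the remainder at the same time. The subgradient inequality at finitely many points locates the minimizer. Given the chain, the limiting score is a sum of independent bounded vectors, so Lindeberg's theorem applies. There is no Taylor expansion of $m$, integral remainder, exponential inequality, uniform convergence argument or martingale limit theory. Consequently, the limit theorem does not need the smoothness of $m$, the symmetry conditions, or the logarithm in LL's bandwidth condition.

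The theorem is not true exactly as printed, and we prove it with three amendments.

1. In their proof of (A.7), LL use a second moment bound for regeneration blocks. It does not follow from their assumptions, and without it the asymptotic variance can be wrong (Example 4.1). We list this same bound as Assumption 7. It holds under the customary small set condition (Proposition 4.1).
2. LL center the estimator at its expectation, which can fail to exist even for i.i.d. Gaussian data (Example 4.2). We center at a nonrandom population value. Every valid nonrandom centering is equivalent to this one, and so is an expectation given a suitable event of probability tending to one (Corollary 3.1).
3. The asymptotic variance for the $j$th derivative needs a factor $(j!)^2$.

The individual devices have precedents. Expansion at a population minimizer is used by Hjort and Pollard (1993) and, for local polynomial quantile estimators, by Guerre and Sabbah (2012). Karlsen et al. (2007, Section 3) center the Nadaraya–Watson estimator in the same spirit. Linearization of monotone scores appears in Jurečková (1977), Brown (1985), Ritov (1987) and Niemiro (1992). Our Lemma A.2 is a subgradient form of the Basic Corollary of Hjort and Pollard (1993), proved by a test point argument in the manner of Minty (1962). Our contribution is to combine these devices so that a single elementary estimate on the chain suffices.

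Section 2 describes the chain and the estimators, and Section 3 states the results. Section 4 justifies the first two amendments, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

This section recalls the two standard facts about the chain that we use, and writes the CQR loss in vector form.

### 2.1. Harris recurrent Markov processes

Like LL, we use the split chain framework of Nummelin (1984) and Karlsen and Tjøstheim (2001). The transition kernel satisfies $P(x,\cdot)\ge s(x)\nu(\cdot)$ for a small function $0\le s\le1$ and a probability measure $\nu$. Given the past and $X_t=x$, time $t$ is a regeneration time with probability $s(x)$, and in that case $X_{t+1}$ is drawn from $\nu$. The initial distribution is arbitrary. Let $\mathcal F$ be the $\sigma$-field generated by the whole chain and its regeneration times. The splitting is carried out independently of $\{e_t\}$.

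The regeneration times $\tau_0^*<\tau_1^*<\cdots$ are almost surely finite. They cut time into the blocks $\mathcal B_0=\{1,\ldots,\tau^*_0\}$ and $\mathcal B_i=\{\tau^*_{i-1}+1,\ldots,\tau^*_i\}$. Let $T(n)$ be the number of $i\geq1$ with $\tau_i^*\le n$.

The first fact is that the paths $(X_t:t\in\mathcal B_i)$, $i\ge1$, are i.i.d., and that the invariant measure $\pi_s$ is given by

$$\mathsf E\sum_{t\in\mathcal B_1}g(X_t)=\int g\,d\pi_s,\qquad g\ge0. \tag{2.1}$$

The second fact concerns the size of $T(n)$. The chain is positive recurrent if the block length $|\mathcal B_1|$ has finite mean, and we then put $a_n=n$. It is $\beta$-null recurrent, $0<\beta<1$, if $\mathsf P(|\mathcal B_1|>n)\sim[\Gamma(1-\beta)n^\beta L_s(n)]^{-1}$ with $L_s$ slowly varying, and we then put $a_n=n^\beta L_s(n)$. This is equivalent to LL's definition (Karlsen and Tjøstheim, 2001, Theorem 3.1). In both cases,

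$$T(n)/a_n\xrightarrow{d}\Lambda,\qquad 0<\Lambda<\infty\ \text{ a.s.} \tag{2.2}$$

In the first case $\Lambda$ is constant, by the strong law of large numbers. In the second it has a Mittag-Leffler law (Karlsen and Tjøstheim, 2001, Section 3).

### 2.2. Local polynomial CQR estimators

Fix a point $x_0$, a degree $q$ and the levels $\tau_k=k/(M+1)$, $k=1,\ldots,M$. Let $K$ be a kernel and $h=h_n$ a nonrandom bandwidth. Put

$$U_t=\frac{X_t-x_0}{h},\qquad z_k(u)=(\iota_k^\top,u,\ldots,u^q)^\top\in\mathbb R^{M+q},$$

where $\iota_k$ is the $k$th unit vector of $\mathbb R^M$. Collect the $M$ intercepts and the rescaled common slopes in $\theta=(b_{01},\ldots,b_{0M},hb_1,\ldots,h^qb_q)^\top$. With $\rho_\tau(y)=y[\tau-I(y<0)]$, the local CQR loss is

$$Q_n(\theta)=\sum_{t=1}^n\sum_{k=1}^MK(U_t)\,\rho_{\tau_k}\big(Y_t-z_k(U_t)^\top\theta\big). \tag{2.3}$$

It is nonnegative, convex and piecewise linear, so it attains its minimum. Let $\widehat\theta$ be any measurable minimizer.

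Let $\ell_0=(1/M,\ldots,1/M,0,\ldots,0)^\top$, and for $1\le j\le q$ let $\ell_j$ be $j!$ times the $(M+j)$th unit vector. LL's estimators are

$$\widehat m^{(j)}(x_0)=h^{-j}\ell_j^\top\widehat\theta,\qquad j=0,\ldots,q, \tag{2.4}$$

where $\widehat m^{(0)}=\widehat m$.

## 3. Asymptotic theory

We work under the following conditions. All functions are Borel measurable.

**Assumption 1.** The kernel $K$ is bounded, nonnegative and compactly supported, and $\int K>0$.

**Assumption 2.** The Harris chain $\{X_t\}$ is positive or $\beta$-null recurrent, and $\pi_s$ has a density $p_s$ that is continuous and positive at $x_0$.

**Assumption 3.** The errors are i.i.d. and independent of $\mathcal F$. Their distribution function $F_e$ has a positive continuous density $f_e$.

**Assumption 4.** The function $m$ is continuous at $x_0$.

**Assumption 5.** The function $\sigma$ is continuous and positive at $x_0$.

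**Assumption 6.** $h\to0$ and $a_nh\to\infty$.

**Assumption 7.** The block sum $V_n=\sum_{t\in\mathcal B_1}K(U_t)$ satisfies $\mathsf EV_n^2=O(h)$.

Each of Assumptions 1–6 is implied by LL's assumption with the same number. Given Assumption 5, Assumption 7 is equivalent to the inequality $\mathsf E[Z_i^2(\sigma,K,0)/h^2]\le Ch^{-1}$ in their proof of (A.7).

With $c_k=F_e^{-1}(\tau_k)$, the matrices in LL's (3.1) and (3.2) are

$$S=\frac{p_s(x_0)}{\sigma(x_0)}\sum_kf_e(c_k)\int z_kz_k^\top K\,du,\qquad \Omega=p_s(x_0)\sum_{k,l}(\tau_k\wedge\tau_l-\tau_k\tau_l)\int z_kz_l^\top K^2\,du. \tag{3.1}$$

Both are positive definite. Indeed, for $v\ne0$ some polynomial $z_k(\cdot)^\top v$ is nonzero almost everywhere, and the Brownian bridge covariance $(\tau_k\wedge\tau_l-\tau_k\tau_l)$ is positive definite. Write $\Sigma=S^{-1}\Omega S^{-1}$.

For small $h\ge0$ and $u$ in the support of $K$, define

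$$\gamma_k=\gamma_k(u;h,\theta)=\frac{z_k(u)^\top\theta-m(x_0+hu)}{\sigma(x_0+hu)},\qquad \psi_{h,\theta}(u,e)=K(u)\sum_kz_k(u)\big[I(e\le\gamma_k)-\tau_k\big],$$

and set $\psi_{h,\theta}=0$ for other $u$. Then $\sum_{t\le n}\psi_{h,\theta}(U_t,e_t)$ is a subgradient of $Q_n$ at $\theta$. Its population version is

$$G_h(\theta)=\sum_k\int K(u)z_k(u)\big[F_e(\gamma_k)-\tau_k\big]\,p_s(x_0+hu)\,du. \tag{3.2}$$

**Theorem 3.1.** *Let Assumptions 1–7 hold. For large $n$, the map $G_h$ has a unique zero $\theta_h$, and*

$$\sqrt{T(n)h}\,(\widehat\theta-\theta_h)\xrightarrow{d}\mathsf N(0,\Sigma). \tag{3.3}$$

*In particular, with the nonrandom centers $m_{h,j}=h^{-j}\ell_j^\top\theta_h$,*

$$\sqrt{T(n)h^{2j+1}}\,\big\{\widehat m^{(j)}(x_0)-m_{h,j}\big\}\xrightarrow{d}\mathsf N(0,\ell_j^\top\Sigma\ell_j),\qquad j=0,\ldots,q. \tag{3.4}$$

For $j=0$, the variance is LL's $\sigma_0^2(x_0)$. For $j\ge1$, it is $(j!)^2$ times their $\sigma_j^2(x_0)$, which belongs to $\widehat b_j$ rather than to the estimator $j!\,\widehat b_j$. The next result relates our centering to theirs.

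**Corollary 3.1.** *Let Assumptions 1–7 hold, and fix $0\le j\le q$.*

(i) *A nonrandom sequence used in place of $m_{h,j}$ in (3.4) gives a nondegenerate centered normal limit if and only if it equals $m_{h,j}+o\big((a_nh^{2j+1})^{-1/2}\big)$. The limit is then unchanged.*

(ii) *There are events $A_n$ with $\mathsf P(A_n)\to1$ such that (3.4) holds with center $\mathsf E[\widehat m^{(j)}(x_0)\mid A_n]$.*

(iii) *If $\sqrt{a_nh^{2j+1}}\{\widehat m^{(j)}(x_0)-m_{h,j}\}$ is uniformly integrable, then (3.4) holds with center $\mathsf E[\widehat m^{(j)}(x_0)]$.*

Smoothness and symmetry enter only when one expands the center. Let $\sum_{j=0}^q\kappa_ju^j$ be the projection of $u^{q+1}$ on the polynomials of degree at most $q$ in $L^2(K\,du)$.

**Corollary 3.2.** *Let Assumptions 1–7 hold, let $f_e$ be symmetric about zero, and let $m$ have $q+1$ continuous derivatives near $x_0$. Then*

$$m_{h,j}=m^{(j)}(x_0)+\frac{j!\,\kappa_j\,m^{(q+1)}(x_0)}{(q+1)!}\,h^{q+1-j}+o(h^{q+1-j}). \tag{3.5}$$

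If $q=1$ and $K$ is a symmetric density, then $\kappa_0=\int u^2K$. Hence LL's local linear limit (their (3.5)), with bias $\frac12m''(x_0)h^2\int u^2K$, holds under these conditions when $a_nh^5=O(1)$.

## 4. The block moment condition and the centering

We first give a sufficient condition for Assumption 7, and then show by examples why the printed theorem has to be amended. The proof of Theorem 3.1 does not use this section.

### 4.1. A sufficient condition

A set $B$ is *petite* if there are probability weights $(\lambda_i)_{i\ge0}$ and a nonzero measure $\mu$ such that $\sum_i\lambda_iP^i(x,\cdot)\ge\mu$ for all $x\in B$. Every small set is petite. Bounds of the following kind are standard (Nummelin, 1984; Karlsen and Tjøstheim, 2001, Section 5), and we include a proof for completeness.

**Proposition 4.1.** *Let Assumptions 1 and 2 hold and $h\to0$. If a neighborhood of $x_0$ is petite, then Assumption 7 holds.*

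A small neighborhood is assumed in condition $B_2$ of Karlsen et al. (2007) and in (A3) of Bertail et al. (2024). Suppose, for example, that $X_t=g(X_{t-1})+x_t$, where $g$ is locally bounded and the i.i.d. innovations have a positive continuous density. The transition density is then bounded below on bounded rectangles, so every bounded interval is small. This covers all three regressor processes in LL's simulations.

### 4.2. Two counterexamples

In both examples, $x_0=0$, $m\equiv0$, $\sigma\equiv1$, $M=q=1$, $K(u)=(1-|u|)_+$, $h=n^{-1/5}$, and the errors have the standard normal density $\varphi$.

**Example 4.1.** We use a holding time chain of the type considered by Doukhan et al. (1994). Let $s(x)=1$ for $x\le0$ and $s(x)=\min(1,x^5)$ for $x>0$. With a normalizing constant $c_*$, put

$$\nu(dx)=c_*s(x)\varphi(x)\,dx,\qquad P(x,\cdot)=[1-s(x)]\delta_x+s(x)\nu,\qquad X_1\sim\nu .$$

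A block consists of one draw $x$ from $\nu$, held for a geometric time with mean $1/s(x)$. Thus $p_s=c_*\varphi$, the chain is positive Harris recurrent, and all of LL's assumptions hold.

The values $X_1,\ldots,X_n$ are among the first $n$ draws from $\nu$, and $n\nu((0,h])=O(nh^6)\to0$. With probability tending to one, therefore, (2.3) is unchanged when $K$ is replaced by $K_-(u)=K(u)I(u\le0)$. For $K_-$ we have $V_n\le1$, so $\mathsf EV_n^2\le\mathsf EV_n=O(h)$. Hence $\widehat m(0)$ obeys Theorem 3.1 with the kernel $K_-$.

For a generic kernel $K$, the variance in (3.4) with $j=0$ is here

$$\frac{\pi}{2p_s(0)}\int K_*^2,\qquad K_*(u)=(1,0)\Big(\int z_1z_1^\top K\Big)^{-1}z_1(u)K(u).$$

For the triangular kernel, $\int K_*^2=2/3$. For $K_-$, we get $K_*(u)=6(1+2u)(1+u)$ on $[-1,0]$, and $\int K_*^2=24/5$. The true asymptotic variance is thus $36/5$ times the printed one. By Corollary 3.1(i), no nonrandom centering gives the printed limit.

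**Example 4.2.** Let the $X_t$ be i.i.d. standard normal, and let $n\ge2$. With positive probability, $X_1$ and $X_2$ are the only regressors in $(-h,h)$. The fitted line then interpolates the two observations, so

$$\widehat m(0)=\frac{X_2e_1-X_1e_2}{X_2-X_1}.$$

Given the regressors, this is centered normal with standard deviation $(X_1^2+X_2^2)^{1/2}/|X_1-X_2|$, which is not integrable over $(-h,h)^2$. The positive and negative parts of $\widehat m(0)$ therefore both have infinite mean, and $\mathsf E[\widehat m(0)]$ is undefined. Seifert and Gasser (1996) showed that sparse windows likewise give local least squares an infinite variance.

## 5. Conclusion and discussion

We have proved the amended limit theorem for local polynomial CQR under Assumptions 1–7. The chain enters only through the i.i.d. block structure, the order of $T(n)$ and one second moment. Because the expansion is made at $\theta_h$, the bias need not be of the same order as the standard deviation, and $h$ may tend to zero arbitrarily slowly. Independence between the errors and the chain is essential to our argument, and endogenous regressors are not covered.

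## Appendix. Proofs of the main results

Put $r_n=\sqrt{a_nh}\to\infty$ and $N_n=T(n)h$. By (2.2), both $N_n/r_n^2$ and $r_n^2/N_n$ are $O_P(1)$. We ignore the event $T(n)=0$, whose probability tends to zero. The theorem rests on two lemmas, which are proved immediately after it.

**Lemma A.1.** *Let Assumptions 1–7 hold. Let $g_n$ be nonrandom functions and $\epsilon_n$ constants with $\mathsf E|g_n(u,e_1)|^2\le\epsilon_n^2K^2(u)$ for all $u$. Then*

$$\sum_{t=1}^ng_n(U_t,e_t)=N_n\int\mathsf E[g_n(u,e_1)]\,p_s(x_0+hu)\,du+O_P(\epsilon_nr_n).$$

**Lemma A.2.** *Let $H_n$ be random convex functions on $\mathbb R^d$ with minimizers $\widehat v_n$, and let $D_n(v)$ be a subgradient of $H_n$ at $v$. Suppose that $S$ is positive definite, $\bar v_n=O_P(1)$, and $D_n(v)=S(v-\bar v_n)+o_P(1)$ for each fixed $v$. Then $\widehat v_n=\bar v_n+o_P(1)$.*

**Proof of Theorem 3.1.** Let

$$\theta_0=\big(m(x_0)+\sigma(x_0)c_1,\ldots,m(x_0)+\sigma(x_0)c_M,0,\ldots,0\big)^\top,\qquad \psi_0=\psi_{0,\theta_0}.$$

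Then $\gamma_k(u;0,\theta_0)=c_k$, so $\mathsf E\psi_0(u,e_1)=0$. By Assumptions 4 and 5,

$$\gamma_k(u;h,\theta)\to c_k\quad\text{uniformly on the support of $K$, as }(h,\theta)\to(0,\theta_0). \tag{A.1}$$

*Step 1: the center.* The Jacobian of $G_h$ is

$$\nabla G_h(\theta)=\sum_k\int f_e(\gamma_k)\frac{p_s(x_0+hu)}{\sigma(x_0+hu)}z_kz_k^\top K\,du.$$

For small $h$ it is positive definite at every $\theta$, for the same reason as $S$. So $G_h$ has at most one zero. By (A.1), $G_h(\theta_0)\to0$, and $\nabla G_h(\theta)\to S$ as $(h,\theta)\to(0,\theta_0)$. Hence, for any sufficiently small closed ball about $\theta_0$, the map $\theta\mapsto\theta-S^{-1}G_h(\theta)$ is a contraction of that ball into itself once $h$ is small. Thus $\theta_h$ exists and tends to $\theta_0$. Integrating the Jacobian gives, for fixed $v$,

$$G_h(\theta_h+v/r_n)=[Sv+o(1)]/r_n. \tag{A.2}$$

*Step 2: the limiting score.* Let $W_n=N_n^{-1/2}\sum_{t\le n}\psi_0(U_t,e_t)$. Given $\mathcal F$, the vectors $\psi_0(U_t,e_t)$ are independent, centered and bounded by a constant. Their covariances are $\Xi(U_t)$, where

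$$\Xi(u)=K^2(u)\sum_{k,l}(\tau_k\wedge\tau_l-\tau_k\tau_l)z_k(u)z_l(u)^\top .$$

Lemma A.1, with $g_n=\Xi$ and $\epsilon_n$ constant, gives $N_n^{-1}\sum_{t\le n}\Xi(U_t)\to\Omega$ in probability. Also $N_n\to\infty$ in probability. Apply Lindeberg's theorem conditionally on $\mathcal F$, along subsequences where both limits hold almost surely. It follows that

$$\mathsf E\big[\exp(\mathrm i\alpha^\top W_n)\mid\mathcal F\big]\xrightarrow{P}\exp(-\alpha^\top\Omega\alpha/2)\quad\text{for every }\alpha. \tag{A.3}$$

By bounded convergence, $W_n\xrightarrow{d}\mathsf N(0,\Omega)$.

*Step 3: linearization.* Fix $v$, and put $\theta=\theta_h+v/r_n$ and $g_n=\psi_{h,\theta}-\psi_0$. By (A.1), uniformly in $u$,

$$\mathsf E|g_n(u,e_1)|^2\le CK^2(u)\sum_k|F_e(\gamma_k)-F_e(c_k)|=o(1)K^2(u).$$

So Lemma A.1 applies with $\epsilon_n\to0$, and gives

$$\sum_{t=1}^n\psi_{h,\theta}(U_t,e_t)=N_n^{1/2}W_n+N_nG_h(\theta)+o_P(r_n).$$

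Multiply by $r_n/N_n$. The left side becomes a subgradient at $v$ of the convex function $H_n(v)=r_n^2N_n^{-1}Q_n(\theta_h+v/r_n)$, which is minimized at $r_n(\widehat\theta-\theta_h)$. By (A.2), the right side becomes

$$S(v-\bar v_n)+o_P(1),\qquad \bar v_n=-r_nN_n^{-1/2}S^{-1}W_n=O_P(1).$$

Lemma A.2 now gives

$$N_n^{1/2}(\widehat\theta-\theta_h)=-S^{-1}W_n+o_P(1). \tag{A.4}$$

This proves (3.3), and multiplying by $\ell_j^\top$ proves (3.4). ∎

**Proof of Lemma A.1.** Arguing by coordinates, we may take $g_n$ real. Let $Z_i$ and $\bar Z_i$ be the sums of $g_n(U_t,e_t)$ and of $|g_n(U_t,e_t)|$ over $\mathcal B_i$. The pairs $(Z_i,\bar Z_i)$, $i\geq1$, are i.i.d., since the blocks are i.i.d. and the errors are i.i.d. and independent of $\mathcal F$. By (2.1), the main term in the lemma is $T(n)\mathsf EZ_1$. Conditioning on $\mathcal F$ and using Minkowski's inequality, we get

$$\mathsf E\bar Z_1^2\le\epsilon_n^2\,\mathsf EV_n^2\le C\epsilon_n^2h,\qquad \mathsf E[\bar Z_0\mid\mathcal F]\le\epsilon_n\|K\|_\infty\tau_0^* .$$

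Fix $R$ and let $J=\lceil Ra_n\rceil$. On the event $T(n)<J$, the error in the lemma is at most

$$\bar Z_0+\max_{1\le j\le J}\Big|\sum_{i=1}^j(Z_i-\mathsf EZ_1)\Big|+\max_{1\le i\le J}\bar Z_i ,$$

where the last term covers the unfinished block. The first term is $O_P(\epsilon_n)$. Each of the other two exceeds $y$ with probability at most $CJ\epsilon_n^2h/y^2$, by Kolmogorov's and Chebyshev's inequalities respectively. So all three are $O_P(\epsilon_nr_n)$. Finally, $\limsup_n\mathsf P(T(n)\ge J)\to0$ as $R\to\infty$, by (2.2). ∎

**Proof of Lemma A.2.** Fix $\epsilon,R>0$ and a small $\eta>0$. Let $\mathcal V$ be a finite $\eta\epsilon$-net of the ball $|v|\le R+\epsilon$. Consider the event

$$|\bar v_n|\le R,\qquad \max_{v\in\mathcal V}|D_n(v)-S(v-\bar v_n)|\le\eta\epsilon .$$

Its probability is arbitrarily close to one when $R$ and then $n$ are large.

On this event, take any point $w=\bar v_n+l\omega$ with $|\omega|=1$ and $l\ge2\epsilon$. Choose $v\in\mathcal V$ within $\eta\epsilon$ of $\bar v_n+\epsilon\omega$. Then

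$$\Big|\frac{D_n(v)}{\epsilon}-S\omega\Big|\le(1+\|S\|)\eta,\qquad\Big|\frac{w-v}{l-\epsilon}-\omega\Big|\le\eta .$$

Since $\omega^\top S\omega$ is at least the smallest eigenvalue of $S$, a choice of $\eta$ depending only on $S$ ensures that $D_n(v)^\top(w-v)>0$. The subgradient inequality then gives $H_n(w)>H_n(v)$, so $w$ is not a minimizer. Hence $|\widehat v_n-\bar v_n|<2\epsilon$ on the event. ∎

This completes the proof of the main theorem. The remaining proofs concern the supplementary statements.

**Proof of Corollary 3.1.** Since $T(n)$ is $\mathcal F$-measurable, (2.2), (A.3) and (A.4) give

$$\zeta_n:=r_n(\widehat\theta-\theta_h)\xrightarrow{d}\Lambda^{-1/2}\xi,$$

where $\xi\sim\mathsf N(0,\Sigma)$ is independent of $\Lambda$. This limit has a positive symmetric density.

(i) Moving the center by $\delta_n/(r_nh^j)$ changes the statistic in (3.4) by $-\delta_nN_n^{1/2}/r_n$. This is $o_P(1)$ if $\delta_n\to0$. Conversely, a nondegenerate centered normal limit requires $\mathsf P(\ell_j^\top\zeta_n\le\delta_n)\to1/2$, which forces $\delta_n\to0$.

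(ii) By symmetry of the limit, $\mathsf E[\zeta_nI(|\zeta_n|\le R)]\to0$ for each fixed $R$. The same then holds for some $R_n\to\infty$ increasing slowly enough. The events $A_n=\{|\zeta_n|\le R_n\}$ satisfy $\mathsf P(A_n)\to1$ and $\mathsf E[\zeta_n\mid A_n]\to0$. Now apply (i).

(iii) Uniform integrability and symmetry of the limit give $\mathsf E[\ell_j^\top\zeta_n]\to0$. Apply (i) again. ∎

**Proof of Corollary 3.2.** Subtracting a polynomial of degree at most $q$ from $m$ shifts $m_{h,j}$ and $m^{(j)}(x_0)$ by the same amount. We may therefore assume that, uniformly on the support of $K$,

$$m(x_0+hu)=b(hu)^{q+1}+o(h^{q+1}),\qquad b=\frac{m^{(q+1)}(x_0)}{(q+1)!}.$$

Let $G_h^0$ and $\theta_h^0$ correspond to $m\equiv0$. Let $\Pi$ be the symmetric matrix that reverses the first $M$ coordinates and changes the sign of every coordinate. Then $\Pi z_k=-z_{M+1-k}$ and $\Pi\ell_j=-\ell_j$. Since $F_e(-y)=1-F_e(y)$ and $\tau_{M+1-k}=1-\tau_k$, we have $G_h^0(\Pi\theta)=\Pi G_h^0(\theta)$. Uniqueness of the zero gives $\Pi\theta_h^0=\theta_h^0$, and hence $\ell_j^\top\theta_h^0=0$.

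Subtract $G_h^0(\theta_h^0)=0$ from $G_h(\theta_h)=0$, and apply the mean value theorem to $F_e$. By (A.1),

$$[S+o(1)](\theta_h-\theta_h^0)=bh^{q+1}\frac{p_s(x_0)}{\sigma(x_0)}\sum_kf_e(c_k)\int z_ku^{q+1}K\,du+o(h^{q+1}).$$

In these integrals, $u^{q+1}$ may be replaced by its projection $z_k(u)^\top\kappa$, where $\kappa=(\kappa_0,\ldots,\kappa_0,\kappa_1,\ldots,\kappa_q)^\top$. The right side is then $bh^{q+1}S\kappa+o(h^{q+1})$. Hence $\theta_h-\theta_h^0=bh^{q+1}\kappa+o(h^{q+1})$, and multiplying by $h^{-j}\ell_j^\top$ gives (3.5). ∎

**Proof of Proposition 4.1.** Let $B$ be the petite neighborhood. From state $x$, the probability of a regeneration $i$ steps later is $P^is(x)$. Regeneration is possible from every state, so $2\epsilon:=\mu P^js>0$ for some $j$. Hence $\sum_i\lambda_iP^{i+j}s\ge2\epsilon$ on $B$. Discarding a tail of weight at most $\epsilon$, we find $L$ such that $\max_{i<L}P^is\ge\epsilon$ on $B$.

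Start the chain at time $0$ from any $x$, and let $\tau^*\ge0$ be its first regeneration time. By the Markov property,

$$\epsilon\sum_{t\ge0}\mathsf P_x(X_t\in B,\ \tau^*\ge t)\le\sum_{t\ge0}\mathsf P_x(t\le\tau^*<t+L)\le L .$$

So, from any state, the expected number of visits to $B$ in the rest of the block is at most $L/\epsilon$. For small $h$,

$$V_n^2\le2\|K\|_\infty\sum_{t\in\mathcal B_1}K(U_t)\,\#\{t'\in\mathcal B_1:t'\ge t,\ X_{t'}\in B\}.$$

The Markov property and (2.1) now give $\mathsf EV_n^2\le2\|K\|_\infty(L/\epsilon)\,\mathsf EV_n=O(h)$. ∎

## References

Bertail, P., Durot, C., Fernández, C., 2024. Harris recurrent Markov chains and nonlinear monotone cointegrated models. arXiv:2407.05294.

Brown, B.M., 1985. Multiparameter linearization theorems. J. R. Stat. Soc. Ser. B 47, 323–331.

Doukhan, P., Massart, P., Rio, E., 1994. The functional central limit theorem for strongly mixing processes. Ann. Inst. H. Poincaré Probab. Statist. 30, 63–82.

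Guerre, E., Sabbah, C., 2012. Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. Econometric Theory 28, 87–129.

Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

Huang, X., Lin, Z., 2021. Local composite quantile regression smoothing: a flexible data structure and cross-validation. Econometric Theory 37, 613–631.

Jurečková, J., 1977. Asymptotic relations of M-estimates and R-estimates in linear regression model. Ann. Statist. 5, 464–472.

Kai, B., Li, R., Zou, H., 2010. Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. J. R. Stat. Soc. Ser. B 72, 49–69.

Karlsen, H.A., Myklebust, T., Tjøstheim, D., 2007. Nonparametric estimation in a nonlinear cointegration type model. Ann. Statist. 35, 252–299.

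Karlsen, H.A., Tjøstheim, D., 2001. Nonparametric estimation in null recurrent time series. Ann. Statist. 29, 372–416.

Knight, K., 1998. Limiting distributions for $L_1$ regression estimators under general conditions. Ann. Statist. 26, 755–770.

Li, D., Li, R., 2016. Local composite quantile regression smoothing for Harris recurrent Markov processes. J. Econometrics 194, 44–56.

Lin, Z., Li, D., Chen, J., 2009. Local linear M-estimators in null recurrent time series. Statist. Sinica 19, 1683–1703.

Minty, G.J., 1962. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346.

Niemiro, W., 1992. Asymptotics for M-estimators defined by convex minimization. Ann. Statist. 20, 1514–1533.

Nummelin, E., 1984. General Irreducible Markov Chains and Non-negative Operators. Cambridge University Press.

Pollard, D., 1991. Asymptotics for least absolute deviation regression estimators. Econometric Theory 7, 186–199.

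Ritov, Y., 1987. Tightness of monotone random fields. J. R. Stat. Soc. Ser. B 49, 331–333.

Seifert, B., Gasser, T., 1996. Finite-sample variance of local polynomials: analysis and solutions. J. Amer. Statist. Assoc. 91, 267–275.

Zou, H., Yuan, M., 2008. Composite quantile regression and the oracle model selection theory. Ann. Statist. 36, 1108–1126.
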